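# Learning Through a Zero Kernel: Sharp Limits on Exact Path Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exact Path Kernel of Bell et al. writes a classifier trained by gradient descent as a kernel machine, at the price of differentiating training and test points at different weights. We determine when this asymmetry can be removed. For every learning rule, we construct a model whose tangent kernel between training points and fresh inputs is zero at every weight, yet on which gradient descent carries out the rule at every step size in $(0,1]$. If each parameter may be weighted separately, there is a sharp threshold. For a $\beta$-smooth loss and step size $\varepsilon<1/\beta$, an exact symmetric kernel always exists. For any value of $\varepsilon\beta$ above one, the failure can again be complete. We find the worst-case error exactly at every step size, and show that a randomly initialized ReLU network needs the asymmetry however small its steps are.

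## 1 Introduction

This paper asks whether a trained model is determined by the similarity between its gradients at test points and at training points. Under gradient flow it is: each prediction is an integral of the tangent kernel along the training path (Domingos, 2020). For finite steps, the corresponding sum over checkpoints, the Discrete Path Kernel (DPK), is only approximate.

Bell et al. (2023) restored exactness with the Exact Path Kernel (EPK). During each step they freeze the training gradients and let the test gradient move. To make the result symmetric, they double the input space, marking each point as "training" or "test". One might hope that better evaluation points, another path or refitted coefficients would make the mark unnecessary.

We show that the mark can carry everything a model learns about unseen data. The lower bounds allow the tangent kernel to be evaluated anywhere in weight space, with coefficients chosen after training. A matching construction, the **Staircase Kernel**, shows how far they reach.

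Our contributions are as follows.

1. We prove that gradient descent can simulate any learning rule, with arbitrarily small steps, while every combination of tangent kernels is constant on fresh inputs. For parities, a model of polynomial size has error near $0$ while all such combinations have error at least about $1/2$.
2. We prove that weighting parameters separately removes the mark whenever $\varepsilon\beta<1$. For every $\varepsilon\beta>1$ there are models on which this recovers nothing, and neither do curvature corrections of any order.
3. We compute the worst-case error of the best representation, in units of the Taylor bound for the DPK. It is exactly $1$ for tangent kernels and exactly $(1-1/(\varepsilon\beta))_+^2$ for separately weighted parameters.
4. We exhibit the same obstruction in a two-layer ReLU network with Gaussian initialization.

## 2 Related Work

The tangent kernel is due to Jacot et al. (2018), and the path kernel to Domingos (2020). At a fixed training time, the DPK has error $O(\varepsilon)$ (Courtois et al., 2022). Guo et al. (2026) reduce this to $O(\varepsilon^2)$ with a curvature kernel. Eichin et al. (2026) extend the EPK to AdamW and decompose it by parameter, keeping distinct training and test features. We know of no earlier lower bound against all formulas that compare gradients at equal weights. Subsection 3.6 returns to these works.

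Malach et al. (2021) separate gradient descent from kernels fixed before training, whereas a path kernel may depend on the whole run. Abbe and Sandon (2020) and Abbe et al. (2021) simulate learning algorithms by writing examples into the weights and decoding them with a fixed circuit. We borrow that plan. Our task is to make the writing invisible to the tangent kernel at every weight. For this we use the balance between two layers, which gradient flow conserves (Du et al., 2018) and finite steps do not (Kunin et al., 2021; Yi and You, 2026).

Paths that move one coordinate at a time underlie the discrete gradient of Itoh and Abe (1988). Bell et al. also observe that such a path can replace their straight segment. Our addition is an ordering of the moves that removes the need to freeze the training gradient. The scale $1/\beta$ appears for a related reason in Rosca et al. (2023), whose continuous model of gradient descent becomes complex-valued beyond it.

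## 3 Theoretical Results

We first fix the representations under study. A model $f_w:\mathcal X\to\mathbb R^C$ is continuously differentiable in $w\in\mathbb R^d$, with Jacobian $J_w(x)$ and partial derivatives $\partial_pf_w(x)$. Given a sample $S=\{(x_i,y_i)\}_{i=1}^M$ and a $C^1$ loss $\ell$, training takes $N$ steps

$$w_{s+1}=w_s-\varepsilon\nabla L(w_s),\qquad L(w)=\sum_i\ell(f_w(x_i),y_i).$$

The run is *$\beta$-smooth* if $\nabla L$ is $\beta$-Lipschitz on each axis-parallel box with opposite corners $w_s,w_{s+1}$.

For log-softmax outputs and one-hot labels $\mathbf y_i$, cross-entropy is $\ell=-\mathbf y_i^\top f$. The identity of Bell et al. then reads

$$f_{w_N}(x)=f_{w_0}(x)+\varepsilon\sum_{i}\sum_{s<N}\int_0^1J_{w_s+t(w_{s+1}-w_s)}(x)\,J_{w_s}(x_i)^\top\mathbf y_i\,dt.\tag{1}$$

We ask whether the two Jacobians can be taken at the same weights.

**Definition 3.1.** A *kernel* is a function $K:\mathcal X^2\to\mathbb R^{C\times C}$ whose block Gram matrices are symmetric and positive semi-definite. The *coordinate kernels* and the *tangent kernel* at $w$ are

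$$\Theta^p_w(x,x')=\partial_pf_w(x)\,\partial_pf_w(x')^\top,\qquad \Theta_w=\sum_p\Theta^p_w .$$

**Definition 3.2.** A *coordinate machine* is a function

$$h(x)=b+\sum_{i=1}^M\sum_{p=1}^d\int\Theta^p_w(x,x_i)\,\nu_{i,p}(dw),$$

where $b$ is constant and the $\nu_{i,p}$ are finite, compactly supported $\mathbb R^C$-valued measures on $\mathbb R^d$. It is a *tangent machine* if $\nu_{i,p}$ does not depend on $p$.

The measures and $b$ may depend on the model, the labels and the entire run. Some restriction on the kernel is needed for any lower bound, because every scalar function $g$ with $g(x_1)\ne0$ is a machine for the kernel $g(x)g(x')$.

**Remark 1.** All our examples have a scalar logit $f$, labels $\pm1$, the loss $\log(1+e^{-yf})$ and $f_{w_0}=0$. Passing to log-softmax outputs leaves the run unchanged and multiplies $\partial_pf_w(x)$ by a vector independent of $p$. Every zero of $\Theta_w$ or $\Theta_w^p$ therefore persists in the convention of Bell et al.

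### 3.1 Learning Through a Zero Kernel

**Definition 3.3.** Let $\pi:\{0,1\}^D\to\{1,\dots,n\}$ divide the inputs into *cells*. A nonempty sample is *separated* if its inputs lie in distinct cells. An input is *fresh* if its cell contains no training input. A *learning rule* is any function $A(S,x)\in\{\pm1\}$.

A model with fixed initial weights *simulates* $A$ at step size $\varepsilon$ if, for every separated $S$ and every $N\ge2$,

$$\operatorname{sign}f_{w_N}(x_i)=y_i\ \text{ for all } i,\qquad \operatorname{sign}f_{w_N}(x)=A(S,x)\ \text{ for all fresh }x.$$

With $n\gg M^2$ equally likely cells, a random sample is usually separated and almost every input is fresh.

**Theorem 3.4 (Learning Through a Zero Kernel).** *For every $\pi$ and $A$ there is a $C^2$ model with $n+8n^2D$ weights such that:*

1. *$\Theta_w(x,x')=0$ for every $w\in\mathbb R^d$ and all $x,x'$ in different cells.*
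2. *The model simulates $A$ at every step size $\varepsilon\in(0,1]$, and its training loss tends to zero.*

*In particular, every tangent machine is constant on fresh inputs. If $\pi$ and $A$ have circuits of size polynomial in $n$ and $D$, the model can be evaluated with polynomially many arithmetic operations and calls to fixed scalar functions.*

*Proof sketch.* On a pair of weights, the functions

$$P(z)=z_1z_2,\qquad Q(z)=z_1^2-z_2^2$$

satisfy

$$\nabla P\cdot\nabla Q=0,\qquad Q(z+t\nabla P(z))=(1-t^2)\,Q(z).\tag{2}$$

Let one cell use the pair through $P$ and another through $Q$. The pair contributes nothing to their tangent kernel, yet the second cell can detect that the first was trained. We use such pairs to send each example to every cell, where a decoder applies $A$. The full proof is in Appendix A.1. ∎

**Remark 2.** On this model, gradient flow leaves every fresh logit at zero. Equation (1) is still exact, but the EPK between different cells vanishes whenever both points carry the same mark. All generalization passes through the entries with different marks.

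### 3.2 The Staircase Kernel

The zeros in Theorem 3.4 come from cancellation between two parameters. We now show that, for small steps, separating the parameters is enough.

A *staircase* from $w$ to $w+v$ is a path consisting, in some order, of $k$ edges $v_pe_p/k$ for each $p$ with $v_p\neq0$. We want every edge to go downhill. The order matters, since a large move in one weight can reverse a small partial derivative in another.

**Lemma 3.5.** *Let $v=-\varepsilon\nabla L(w)$, and let $\nabla L$ be $\beta$-Lipschitz on the box with corners $w,w+v$. Let $k\ge1$ be an integer and $\kappa'=\varepsilon\beta(1+1/k)$. There is a staircase such that, at every point $z$ of an edge in direction $p$,*

$$|\partial_pL(z)-\partial_pL(w)|\le\kappa'\,|\partial_pL(w)|.\tag{3}$$

The staircase is built backwards. Appendix A.2 shows that the following procedure never gets stuck.

> **Algorithm 1 (Staircase).** Set $z=w+v$. While $z\ne w$:
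>
> 1. Choose $p$ with $z_p\ne w_p$ and $|\partial_pL(z)-\partial_pL(w)|\le\beta|z_p-w_p|$.
> 2. Record the edge from $z-v_pe_p/k$ to $z$.
> 3. Replace $z$ by $z-v_pe_p/k$.

**Definition 3.6.** For a $\beta$-smooth run with $\varepsilon\beta<1$, fix $k$ with $\kappa'<1$ and take such a staircase for each step. Let $\omega_p$ be the measure $|dz|/|\partial_pL(z)|$, summed over all edges in direction $p$. The *Staircase Kernel* is

$$K_{\rm SK}(x,x')=\sum_p\int\Theta_z^p(x,x')\,\omega_p(dz).$$

**Theorem 3.7 (Exact Symmetric Representation).** *For every $\beta$-smooth run with $\varepsilon\beta<1$, the function $f_{w_N}-f_{w_0}$ is a coordinate machine, and $K_{\rm SK}$ is a kernel on the unmarked space $\mathcal X$. For log-softmax outputs and cross-entropy,*

$$f_{w_N}(x)=f_{w_0}(x)+\sum_{i=1}^MK_{\rm SK}(x,x_i)\,\mathbf y_i\qquad\text{for every }x.$$

The proof is in Appendix A.3.

**Remark 3.** By (3), each step gives each moving weight a total mass between $\varepsilon/(1+\kappa')$ and $\varepsilon/(1-\kappa')$, where the DPK gives $\varepsilon$. The mass of an edge is the time that the gradient flow of that one weight takes to cross it. A step below $1/\beta$ is thus exactly a finite sequence of one-weight gradient flows.

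### 3.3 Sharpness of the Threshold

Gradient descent decreases the loss whenever $\varepsilon\beta<2$, so one might expect Theorem 3.7 to hold on that whole range. It fails immediately above one.

**Theorem 3.8 (Failure Above the Threshold).** *For every $\pi$, $A$, $\varepsilon>0$ and $\kappa>1$, there is a $C^\infty$ model with $2n^2D$ weights such that:*

1. *Every $w\in\mathbb R^d$ has a neighborhood on which each weight affects the outputs of at most one cell.*
2. *For every separated sample, $\nabla L$ is $(\kappa/\varepsilon)$-Lipschitz on all of $\mathbb R^d$.*
3. *The model simulates $A$ at step size $\varepsilon$.*

*In particular, every coordinate machine is constant on fresh inputs.*

*Proof sketch.* A weight belongs to one cell while it lies in a short interval, and to another cell outside that interval. With $\varepsilon\beta>1$, a single step can carry it across the boundary. See Appendix A.4. ∎

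### 3.4 The Exact Worst-Case Error

For a scalar model whose gradients $w\mapsto\nabla f_w(x)$ are all $H$-Lipschitz, put

$$R=\frac H2\sum_{s<N}\|w_{s+1}-w_s\|^2 .$$

This is Taylor's bound on the error of the DPK.

**Theorem 3.9 (Exact Worst-Case Error).** *Fix $N\ge1$, $\varepsilon>0$ and $\beta>0$. Over all such models and all $\beta$-smooth runs with $R>0$,*

$$\sup\ \inf_h\ \sup_x\frac{|h(x)-f_{w_N}(x)|}{R}=\begin{cases}1&\text{for tangent machines }h,\\[2pt] \left(1-\dfrac1{\varepsilon\beta}\right)_+^2&\text{for coordinate machines }h.\end{cases}$$

The proof is in Appendix A.5. Thus no choice of evaluation points or coefficients for the tangent kernel improves on the worst case of the DPK, even by a constant factor.

### 3.5 Discussion

Full-batch training of neural networks is often observed to run near $\varepsilon\beta=2$ (Cohen et al., 2021). This is above the threshold, and the worst-case error of the best coordinate machine there is $R/4$.

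Theorem 3.7 needs the parameters to be separated one by one. In Theorem 3.4 the kernel vanishes on each pair of weights, so blocks of size two are already too coarse.

The decoder in Theorem 3.4 can be multiplied by any positive constant without changing the run. For given $\varepsilon$ and $N$, the predictions on fresh inputs can therefore be arbitrarily confident. This raises the curvature at those inputs, as Taylor's bound says it must.

Lemma 3.5 concerns a single step. It therefore also gives exact coordinate machines for varying step sizes and mini-batches, provided each step is below the threshold for its own batch loss.

### 3.6 Prior Work

The DPK and the integral formula of Domingos (2020) are tangent machines. So is any support vector machine or regression fitted with the tangent kernel at the initial, final or any other weights. Theorem 3.4 applies to all of them.

The curvature kernel of Guo et al. (2026) and influence functions (Koh and Liang, 2017) use $J_w(x)B(w)J_w(x_i)^\top$ for a matrix $B(w)$. Our lower bound for coordinate machines in Theorem 3.9 has only one weight. Allowing arbitrary matrices therefore leaves the value $(1-1/(\varepsilon\beta))_+^2$ unchanged.

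Higher-order corrections do not help with Theorem 3.8 either. Near any $w$, let $E$ be spanned by the weights that affect occupied cells. Then $\nabla L$ and all its derivatives take values in $E$, and so does every term of the modified equation of gradient descent. Fresh outputs are locally constant along $E$, so each term contributes zero.

## 4 Worked Examples

### 4.1 Parities

**Corollary 4.1.** *Fix $\delta\in(0,1/2)$ and let $D$ be large. There is a model of size polynomial in $D$ with the following property. Train it on $M=D+\lceil\log_2(2/\delta)\rceil$ uniform examples of any nonconstant parity, with any $\varepsilon\in(0,1]$ and $N\ge2$. With probability at least $1-\delta$, its test error is at most $\delta$ and every tangent machine has test error at least $1/2-\delta$.*

*Proof.* Let $n$ be the least power of two with $n\ge M^2/\delta$. Let $\pi$ read the first $\log_2n\le D$ bits, let $A$ be Gaussian elimination over $\mathbb F_2$, and apply Theorem 3.4.

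The sample fails to be separated with probability at most $M^2/(2n)\le\delta/2$. It fails to span $\mathbb F_2^D$ with probability at most $2^{D-M}\le\delta/2$. Otherwise the model is correct on the fresh inputs, which have mass $1-M/n\ge1-\delta$. Every tangent machine is constant there, and the parity is balanced. ∎

Theorem 3.8 gives the same separation from coordinate machines at any prescribed $\varepsilon\beta>1$.

### 4.2 A Randomly Initialized ReLU Network

Smoothness cannot be dropped from Theorem 3.7. Consider a two-layer network with fixed output signs, as in Du et al. (2019):

$$f_w(x)=\frac1{\sqrt m}\sum_{j=1}^m\big[(u_j\cdot x)_+-(v_j\cdot x)_+\big].$$

Initialize $u_j=v_j\sim\mathcal N(0,I_D)$ independently over $j$, so that $f_{w_0}=0$. The derivative of the ReLU at zero is taken to be zero.

**Proposition 4.2.** *On the inputs $\{\pm e_1,\dots,\pm e_D\}$, we have $\Theta^p_w(x,x')=0$ for all $w$, $p$ and $x\ne x'$. Train on $e_1,\dots,e_D$ with any labels and any $\varepsilon\in(0,1]$. With probability at least $1-De^{-\varepsilon\sqrt m/6}$,*

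$$\operatorname{sign}f_{w_N}(-e_i)=-y_i\qquad\text{for all }i\text{ and all }N\ge1.$$

*Proof.* The derivative of $f_w(x)$ in $u_{ji}$ is nonzero only for $x=\operatorname{sign}(u_{ji})e_i$, and likewise for $v_{ji}$. This proves the first claim.

Suppose $y_i=1$; the other case exchanges $u$ and $v$. Training raises the positive entries $u_{ji}$, lowers the positive entries $v_{ji}$, and never moves a nonpositive entry. An index $j$ whose initial entry is nonpositive therefore contributes zero to $f(-e_i)$. Every other index contributes $-(-v_{ji})_+/\sqrt m\le0$.

The first step lowers each positive $v_{ji}$ by $\varepsilon/(2\sqrt m)$. Hence $f(-e_i)<0$ from then on if some $v_{ji}$ starts in $(0,\varepsilon/(2\sqrt m))$. The Gaussian density exceeds $1/3$ on $[0,1/2]$, so this fails with probability at most $(1-\varepsilon/(6\sqrt m))^m\le e^{-\varepsilon\sqrt m/6}$. Take a union bound over $i$. ∎

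A wide network thus recovers any odd labeling from half of its values, while every coordinate machine is constant on the other half.

## 5 Conclusion and Outlook

The asymmetry of the EPK records information that the tangent kernel can lack at every point of weight space. For smooth losses, coordinate kernels recover this information below the step size $1/\beta$, and above that step size they can miss all of it.

These are worst-case results. The two universal models are designed for the purpose and assume exact arithmetic. The Staircase Kernel uses up to $kd$ edges per step, so it is not a practical replacement for the EPK. It remains open how much of the generalization of a typical deep network lies beyond the reach of coordinate machines.

## A Appendix

### A.1 The Kernel Vanishes and the Model Learns

*Proof of Theorem 3.4.*

**Encoding.** Let $\xi(x)=(x,\mathbf 1-x)\in\{0,1\}^{2D}$, which has exactly $D$ ones. For separated $S$, let $T(S)\in\{0,\pm1\}^{n\times2D}$ have row $\pi(x_i)$ equal to $y_i\xi(x_i)$ and all other rows zero. This table is nonzero and determines $S$. By interpolation on a finite set, there are polynomials $\Pi(\cdot,x)$ with

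$$\Pi(0,x)=0,\qquad \Pi(T(S),x)=\begin{cases}A(S,x)&x\text{ fresh},\\0&\text{otherwise.}\end{cases}\tag{4}$$

If $A$ and $\pi$ have small Boolean circuits, $\Pi$ can be given a small arithmetic circuit. Convert each entry $t$ to the bits $t(t\pm1)/2$, replace AND by multiplication, and replace NOT by subtraction from one.

**Decoder.** Fix a smooth $\rho:\mathbb R\to\mathbb R$ that is constant with value $t$ near each $t\in\{0,\pm1\}$. Taking $\rho$ and norms entrywise, define $G(0,x)=0$ and, for $q\neq 0$,

$$\mu(q)=\frac{\|q\|_4^2}{\|q\|_2},\qquad G(q,x)=\mu(q)^3\,\Pi\big(\rho(q/\mu(q)),x\big).$$

The function $G(\cdot,x)$ is smooth away from zero and positively homogeneous of degree three. It is therefore $C^2$, with zero gradient at the origin.

For $t>0$ we have $\mu(tT(S))=t$, and $\rho(q/\mu(q))=T(S)$ for all $q$ near $tT(S)$. So (4) gives, for all $t\ge0$,

$$G(tT(S),x_i)=0,\qquad\nabla_qG(tT(S),x_i)=0,\qquad G(tT(S),x)=t^3A(S,x)\ \text{ for fresh }x.\tag{5}$$

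**Model.** The weights are scalars $u_a$ and pairs $z^+_{acj},z^-_{acj}\in\mathbb R^2$, for cells $a,c$ and $1\le j\le2D$. Initially $u_a=0$ and every pair is $(1,0)$. Cell $c$ reads the array

$$q^c_{aj}=Q(z^-_{acj})-Q(z^+_{acj}).$$

For $x$ in cell $a$, set

$$f_w(x)=u_a+\sum_{c,j}\xi_j(x)\Big[(1+u_a)P(z^+_{acj})+(1-u_a)P(z^-_{acj})\Big]+G(q^a,x).\tag{6}$$

Then $f_{w_0}=0$, and the claims about size and evaluation hold.

**The kernel.** Let $x,x'$ lie in cells $a\ne c$. Their outputs share only the pairs $z^\pm_{acj}$ and $z^\pm_{caj}$. On each such pair, one output depends only on $P$ and the other only on $Q$. By (2), their gradients on that pair are orthogonal. This proves claim 1.

**A reference recursion.** Let $m=nD$, $U_0=0$ and $\zeta_0^\pm=(1,0)$. Define

$$\begin{aligned}
\gamma_s&=U_s+m\big[(1+U_s)P(\zeta_s^+)+(1-U_s)P(\zeta_s^-)\big],\qquad \eta_s=\frac{\varepsilon}{1+e^{\gamma_s}},\\
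U_{s+1}&=U_s+\eta_s\big(1+m[P(\zeta_s^+)-P(\zeta_s^-)]\big),\\
\zeta^\pm_{s+1}&=\zeta_s^\pm+\eta_s(1\pm U_s)\nabla P(\zeta_s^\pm).
\end{aligned}$$

We claim that $U_s\ge0$ and $|\zeta_s^-|\le\zeta_s^+$ entrywise. This holds at $s=0$. If it holds at $s$, then $|P(\zeta_s^-)|\le P(\zeta_s^+)$ and $|1-U_s|\le1+U_s$. Hence

$$\gamma_s\ge U_s,\qquad U_{s+1}\ge U_s+\eta_s>0.\tag{7}$$

Since $\nabla P(z)=(z_2,z_1)$, the triangle inequality gives $|\zeta_{s+1}^-|\le\zeta_{s+1}^+$. The claim follows.

By (7), we have $\eta_s(1+U_s)\le\varepsilon(1+U_s)/(1+e^{U_s})<1$. By (2),

$$\mu_s:=Q(\zeta_s^-)-Q(\zeta_s^+)=\prod_{r<s}\big(1-\eta_r^2(1-U_r)^2\big)-\prod_{r<s}\big(1-\eta_r^2(1+U_r)^2\big).$$

All factors are positive. Each factor of the first product is at least the corresponding factor of the second, and strictly larger for $r\ge1$. Thus $\mu_0=\mu_1=0$, and $\mu_s>0$ for $s\ge2$.

**The run.** Write $\bar z=(z_1,-z_2)$, so that

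$$P(\bar z)=-P(z),\qquad Q(\bar z)=Q(z),\qquad\nabla P(\bar z)=-\overline{\nabla P(z)}.\tag{8}$$

We show by induction that the weights at step $s$ are as follows. For each example $i$, with $a=\pi(x_i)$, each cell $c$, and each $j$ with $\xi_j(x_i)=1$:

- If $y_i=+1$, then $u_a=U_s$ and $z^\pm_{acj}=\zeta_s^\pm$.
- If $y_i=-1$, then $u_a=-U_s$ and $z^\pm_{acj}=\overline{\zeta_s^\mp}$.

All other weights have their initial values.

This holds at $s=0$. If it holds at $s$, then $q^c=\mu_sT(S)$ for every $c$. By (5), the decoder contributes neither value nor gradient at any training input. By (6) and (8), $y_if_{w_s}(x_i)=\gamma_s$, so the step adds $\eta_s\sum_iy_i\nabla f_{w_s}(x_i)$.

Because $S$ is separated, different examples move disjoint sets of weights. For $y_i=1$ the update is the reference recursion. For $y_i=-1$, (8) shows that it is the stated reflection of that recursion. This completes the induction.

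**Predictions.** For fresh $x$, the first two terms of (6) vanish, so

$$f_{w_N}(x)=\mu_N^3A(S,x).$$

Every training margin is $\gamma_N\ge U_N>0$. If $U_s\to\infty$, then $\gamma_s\to\infty$. Otherwise (7) forces $\eta_s\to0$, and again $\gamma_s\to\infty$. The training loss therefore tends to zero. ∎

### A.2 The Staircase Exists

*Proof of Lemma 3.5.* Let $z\ne w$ be a point of the box, and let $I=\{p:z_p\ne w_p\}$. Then

$$\sum_{p\in I}\big(\partial_pL(z)-\partial_pL(w)\big)^2\le\beta^2\|z-w\|^2=\sum_{p\in I}\beta^2(z_p-w_p)^2.$$

Some $p\in I$ therefore passes the test in Algorithm 1. Each iteration undoes one of the $k$ moves of that coordinate, so the algorithm stays in the box and reaches $w$.

Let $z'$ lie on the edge recorded at $z$. Then $\|z'-z\|\le|v_p|/k$ and $|z_p-w_p|\le|v_p|$. Hence

$$|\partial_pL(z')-\partial_pL(w)|\le\beta|v_p|/k+\beta|v_p|=\kappa'|\partial_pL(w)|.\qquad∎$$

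### A.3 The Staircase Kernel Is Symmetric and Exact

*Proof of Theorem 3.7.* By (3), $|\partial_pL|$ is bounded away from zero on each edge in direction $p$. So $\omega_p$ is finite, nonnegative and compactly supported.

Clearly $K_{\rm SK}(x,x')^\top=K_{\rm SK}(x',x)$. For any inputs $x'_r$ and vectors $\alpha_r\in\mathbb R^C$,

$$\sum_{r,t}\alpha_r^\top K_{\rm SK}(x'_r,x'_t)\alpha_t=\sum_p\int\Big(\sum_r\alpha_r^\top\partial_pf_z(x'_r)\Big)^2\omega_p(dz)\ge0.$$

Thus $K_{\rm SK}$ is a kernel.

Again by (3), an edge in direction $p$ is traversed in the direction of $-\partial_pL(z)$ at each of its points. On that edge, $dz_p=-\partial_pL(z)\,|dz|/|\partial_pL(z)|$. Integrating the differential of $f_z(x)$ along all the staircases gives

$$\begin{aligned}
f_{w_N}(x)-f_{w_0}(x)&=-\sum_p\int\partial_pf_z(x)\,\partial_pL(z)\,\omega_p(dz)\\
&=-\sum_{i}\sum_p\int\Theta_z^p(x,x_i)\,\nabla_f\ell(f_z(x_i),y_i)\,\omega_p(dz).
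\end{aligned}$$

This is a coordinate machine. For cross-entropy on log-softmax outputs, $\nabla_f\ell=-\mathbf y_i$ is constant, as Bell et al. observed, and it comes out of the integral. ∎

### A.4 Coordinate Machines Fail Above the Threshold

*Proof of Theorem 3.8.* Choose $\lambda,\theta>1$ with $\lambda\theta<\kappa$. Take a smooth probability density $\chi\le\theta$ with compact support in $(0,1)$. Define the smooth odd function $\varphi$ by

$$\varphi(0)=0,\qquad\varphi'(t)=\int_{|t|}^\infty\chi .$$

Then $\varphi'(0)=1$, $|\varphi''|\le\theta$, and $\varphi$ is a positive constant on $[1,\infty)$. Let $\psi$ be smooth and odd, equal to zero on a neighborhood of $[-1,1]$ and to one on a neighborhood of $[\lambda,\infty)$.

The weights are scalars $z_{acj}$, initially zero. With $\xi$ and $\Pi$ from Appendix A.1 and a small $\tau>0$, define for $x$ in cell $a$

$$f_w(x)=\frac{2\lambda\tau^2}{\varepsilon}\sum_{c,j}\xi_j(x)\,\varphi(z_{acj}/\tau)+\tau^3\,\Pi\Big(\big(\psi(z_{caj}/\tau)\big)_{c,j},\,x\Big).\tag{9}$$

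**Claim 1.** The weight $z_{acj}$ enters cell $a$ through $\varphi$, enters cell $c$ through $\psi$, and enters no other cell. Near every real number, at least one of $\varphi,\psi$ is constant.

**Claim 2.** As $\tau\to0$, uniformly in $w$ and $x$,

$$f_w(x)=O(\tau^2),\qquad\nabla f_w(x)=O(\tau),\qquad\nabla^2f_w(x)=\Delta_w(x)+O(\tau).$$

Here $\Delta_w(x)$ is the Hessian of the first term of (9). It is diagonal, with entries of magnitude at most $2\lambda\theta/\varepsilon$. For a separated sample, the matrices $\Delta_w(x_i)$ have disjoint supports.

The logistic loss satisfies $|\ell'|=\frac12+O(\tau^2)$ at these outputs, and $|\ell''|\le\frac14$. Since $M\le n$,

$$\|\nabla^2L\|=\Big\|\sum_i\big(\ell_i''\,\nabla f(x_i)\nabla f(x_i)^\top+\ell_i'\,\nabla^2f(x_i)\big)\Big\|\le\frac{\lambda\theta}{\varepsilon}+O(\tau).\tag{10}$$

This is at most $\kappa/\varepsilon$ for small $\tau$, simultaneously for all separated samples.

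**Claim 3.** The second term of (9) vanishes near $w_0=0$, and $f_{w_0}=0$. The first step therefore sets

$$z_{acj}=\lambda\tau\,T(S)_{aj}.$$

At these weights every $\psi$ is locally constant. So is every $\varphi$ that has a nonzero coefficient in a training output. Hence $\nabla L(w_1)=0$, and $w_N=w_1$ for all $N\ge1$.

Each cell now reads the table $T(S)$. By (4),

$$f_{w_N}(x_i)=y_i\,\frac{2\lambda\tau^2}{\varepsilon}\,nD\,\varphi(1),\qquad f_{w_N}(x)=\tau^3A(S,x)\ \text{ for fresh }x.\qquad∎$$

### A.5 How Large Can the Error Be?

*Proof of Theorem 3.9.* Write $\kappa=\varepsilon\beta$ and $v_s=w_{s+1}-w_s$. As in Bell et al., the models in this theorem have constant initial output, which serves as the bias $b$.

**Upper bound for tangent machines.** The DPK prediction $f_{w_0}+\sum_s\nabla f_{w_s}(x)\cdot v_s$ is a tangent machine. By Taylor's theorem its error is at most $R$.

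**Upper bound for coordinate machines.** For $\kappa<1$, apply Theorem 3.7. For $\kappa\ge1$, fix $0<t_1<t_2<1/\kappa$ and a step $s$. Put

$$g_x(t)=f_{w_s+tv_s}(x)-f_{w_s}(x).$$

Theorem 3.7, applied to one step of size $t_j\varepsilon$, shows that $x\mapsto g_x(t_j)$ is a coordinate machine. These machines form a vector space, so the extrapolation

$$h_s(x)=g_x(t_2)+(1-t_2)\frac{g_x(t_2)-g_x(t_1)}{t_2-t_1}$$

is also one. The quotient is the average of $g_x'$ on $[t_1,t_2]$, and $g_x'$ is $H\|v_s\|^2$-Lipschitz. Therefore

$$|g_x(1)-h_s(x)|\le H\|v_s\|^2\int_{t_2}^1\Big(t-\frac{t_1+t_2}2\Big)dt=\frac H2\|v_s\|^2(1-t_1)(1-t_2).$$

Sum over $s$ and let $t_1,t_2\uparrow1/\kappa$.

**Setting for the lower bounds.** Take inputs $\{-1,0,1\}$ and the single training example $(0,+1)$. In both models below, $f(-1)=-f(1)$, and every machine of the relevant class equals its bias at both $1$ and $-1$. Its error is then at least $|f_{w_N}(1)|$.

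**Lower bound for tangent machines.** On $\mathbb R^2$, starting from $(1,0)$, let

$$f_w(0)=\alpha P(w),\qquad f_w(\pm1)=\pm\tfrac12\big(1-Q(w)\big),\qquad0<\alpha\le1.$$

Here $H=1$, and $\Theta_w(\pm1,0)=0$ by (2). Each step has the form $w_{s+1}=w_s+t_s\nabla P(w_s)$ with $0<t_s<\varepsilon\alpha$.

Let $\alpha\to0$ with $N$ fixed. The iterates tend to $(1,0)$ and $\nabla^2L=O(\alpha)$ on the boxes, so the run is eventually $\beta$-smooth. By (2),

$$\frac{f_{w_N}(1)}R=\frac{1-\prod_s(1-t_s^2)}{\sum_st_s^2\|w_s\|^2}\longrightarrow1.$$

**Lower bound for coordinate machines.** Only $\kappa>1$ needs proof. Fix $1<\lambda<\kappa$, and choose $\theta$ and $\varphi$ as in Appendix A.4. With one weight starting at zero and $H=2\kappa/\varepsilon$, let

$$f_w(0)=\frac{2\lambda\tau^2}\varepsilon\varphi(w/\tau),\qquad f_w(\pm1)=\pm\frac H2(w-\tau)_+^2.$$

All three derivatives are $H$-Lipschitz. The derivative of $f_w(0)$ vanishes for $w\ge\tau$, and those of $f_w(\pm1)$ vanish for $w\le\tau$. The coordinate kernel between $0$ and $\pm1$ is thus zero everywhere.

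As in (10), $|L''|\le\kappa/\varepsilon=\beta$ for small $\tau$. The first step reaches $w=\lambda\tau$, where training stops. Hence

$$\frac{f_{w_N}(1)}R=\frac{(\lambda-1)^2\tau^2}{\lambda^2\tau^2}=\Big(1-\frac1\lambda\Big)^2.$$

Letting $\lambda\uparrow\kappa$ completes the proof. ∎
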